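\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof for private sampling]{Private sampling: a short proof of privacy and accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
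Synthetic data are usually made differentially private by adding noise. Boedihardjo, Strohmer and Vershynin showed that on the Boolean cube one can instead reweight a random set of points and sample from it. We give a short proof of their theorem, for the same algorithm and with slightly better bounds. The original privacy analysis follows whole sets of weights through the algorithm in the Hausdorff metric. We replace it by the optimality condition for the final weights, tested at one explicit point. Beyond elementary convexity and probability, the proof uses only hypercontractivity and Hoeffding's inequality.
\end{abstract}

\maketitle

\section{Introduction}

An institution that holds sensitive records may wish to publish artificial records in their place. Such \emph{synthetic data} should reproduce the main statistics of the true data while revealing almost nothing about any one person. The second requirement is commonly met by perturbing the statistics at random.

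Boedihardjo, Strohmer and Vershynin \cite{BSV} found a mechanism, \emph{private sampling}, that needs no such perturbation. It draws a random set of points without looking at the data, uses the data to put weights on these points, and samples according to the weights. The algorithm takes a few lines to state. Its analysis takes nine sections, and passes through duality for weighted quotient spaces, Lipschitz retractions in normed spaces, and Hausdorff distances between sections of cubes. This suggests a question:

\medskip
\centerline{\em Can private sampling be analyzed as directly as it can be described?}
\medskip

We show that it can. The analysis reduces to a lower bound for a random matrix (Lemma~\ref{lem:L1}) and a sensitivity bound for the weights (Lemma~\ref{lem:sens}), each proved in less than a page. The second is the main simplification. It treats the two optimization steps of the algorithm together, and replaces the seven lemmas of \cite[Sections 10--11]{BSV}.

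\section{Synthetic data and differential privacy}

Call two datasets \emph{adjacent} if one is obtained from the other by replacing, adding or deleting one record. As in \cite{BSV}, privacy is considered among datasets with at least $n$ records.

\begin{definition}[Differential privacy \cite{DR}]
A randomized algorithm is \emph{$\varepsilon$-differentially private} if passing from a dataset to an adjacent one multiplies the probability of any set of outputs by at most $e^\varepsilon$.
\end{definition}

A \emph{marginal of dimension $\ell$} of a measure on $\{-1,1\}^p$ is the mass of a subcube obtained by fixing $\ell$ coordinates. The marginals of a dataset are those of its empirical measure. Synthetic data are \emph{$\delta$-accurate} if no marginal of dimension at most $d$ differs from that of the true data by more than $\delta$.

The only earlier proof we know of the guarantees for private sampling is the one in \cite{BSV}. Pierquin, Zimmermann and Boussard \cite{PZB} implemented the algorithm and found the hypotheses of these guarantees too demanding for practical use; our modest gains do not change that conclusion. The companion paper \cite{BSV2} also reweights a random set, but obtains privacy from Laplacian noise. In numerical integration, Hayakawa, Oberhauser and Lyons \cite{HOL} use hypercontractivity to match moments exactly with nonnegative weights on a random sample.

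\section{Main result}

The true data are a sequence $X=(x_1,\dots,x_n)$ in $\{-1,1\}^p$. Fix $d\le p$ and put
$$
N=\binom p0+\dots+\binom pd,\qquad
w(x)=\Big(\prod_{i\in J}x(i)\Big)_{J\subset[p],\ |J|\le d}\in\{-1,1\}^N .
$$
The coordinates $w_J$ of $w$ are the Walsh functions of degree at most $d$, and $w_\emptyset=1$. A density means a probability mass function. The norms $\norm{\cdot}_1,\norm{\cdot}_2,\norm{\cdot}_\infty$ and the inner product of vectors are the usual unnormalized ones.

\subsection{Algorithm}

The following is \cite[Algorithm 2]{BSV}.

\begin{algo}[Private sampling]\label{alg}
The input is $X$, and the parameters are $m,k,d$ and $\Delta>\delta>0$.
\begin{enumerate}[1.]
\item Choose independent uniform points $s_1,\dots,s_m$ of the cube. They form the \emph{reduced space} $S$.
\item Let $M$ be the $m\times N$ matrix with rows $w(s_j)$. Return ``Failure'' unless $S$ is \emph{well conditioned}, that is,
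\begin{equation}\label{eq:cond}
\norm{My}_2\ge\frac{\sqrt m}{2e^d}\norm y_2\quad\text{for all }y\in\R^N.
\end{equation}
\item Let $H$ be the set of $h\in\R^m$ such that the masses $h_j$, placed at the points $s_j$, reproduce all marginals of $X$ of dimension at most $d$.
\item With $u=\one/m$, find the least $\lambda\in[0,1]$ for which $\tilde H=(1-\lambda)H+\lambda u$ meets $[2\delta/m,(\Delta-\delta)/m]^m$.
\item Let $h^*$ minimize $\norm{h-u}_2$ over $\tilde H\cap[\delta/m,\Delta/m]^m$.
\end{enumerate}
Draw $k$ independent indices with law $h^*$, and output the sequence $Y$ of the corresponding points of $S$.
\end{algo}

Every vector in $\tilde H$ has sum $1$, so Step 4 makes sense only if
\begin{equation}\label{eq:param}
2\delta\le1\le\Delta-\delta .
\end{equation}
We assume this throughout, and nothing else about $\delta$ and $\Delta$. Weights are vectors in $\R^m$, as in the proof of \cite[Lemma 12.1]{BSV}, so a repeated point of $S$ has one weight for each occurrence.

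Here is the main theorem of \cite{BSV}, which is Theorem 3.5 there. We first state it with implicit constants, which depend only on $\delta,\Delta$ and $\gamma\in(0,1)$.

\begin{theorem}[Privacy and accuracy]\label{thm:main}
Let $m\asymp e^{2d}N$, with a sufficiently large constant.
\begin{enumerate}[(a)]
\item Algorithm~\ref{alg} returns ``Failure'' with probability at most $\gamma$.
\item It is $\varepsilon$-differentially private whenever $k\lesssim\varepsilon\sqrt n/m$.
\item Let $X$ be an i.i.d.\ sample from a density bounded by $\Delta/2^p$. If $n\gtrsim e^{2d}N$ and $k\gtrsim\log(2N)$, then $Y$ is $4\delta$-accurate with probability at least $1-4\gamma$.
\end{enumerate}
\end{theorem}

The three parts are proved with explicit constants in Proposition~\ref{prop:success}, Theorem~\ref{thm:privacy} and Theorem~\ref{thm:accuracy}. Each implies its explicit counterpart in \cite{BSV}; see Remark~\ref{rem:compare}.

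\subsection{The difficulty and its resolution}

Privacy requires that $h^*$ change little when a record changes, for arbitrary data. Such a change moves both $H$ and $\lambda$, and $h^*$ may lie on the boundary of its box. However, Step 4 supplies a feasible point at distance at least $\delta/m$ from that boundary. We add a magnified correction for both changes to this point, and mix a small amount of the result into the old optimizer. This gives a feasible point for the new problem. The optimality condition of the new optimizer, tested there, yields the required bound.

\subsection{Further remarks}

The algorithm and the passage from stable weights to privacy are due to \cite{BSV}. So is the outline of the probabilistic part: hypercontractivity gives an empirical $L^1$ bound, whose dual form allows one to correct importance weights. We carry out this outline with a support function in place of quotient spaces, and a comparison of two maxima in place of the contraction principle. That comparison is an easy special case of the argument of Ledoux and Talagrand \cite[Theorem 4.12]{LT}. For the link between empirical $L^1$ norms and linear images of cubes see \cite{BLM}, and for related singular value bounds see \cite{KM}.

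Lemma~\ref{lem:sens} uses two classical devices. Restoring feasibility by mixing with an interior point goes back at least to Robinson \cite{Rob}, and also appears in \cite[Lemma 10.3]{BSV}. Comparing two minimizers through their optimality conditions is standard for perturbed quadratic programs; see Daniel \cite{Dan}. Our contribution is the test point that accounts for shrinkage and selection at once.

\section{Fourier analysis}

We use the following form of hypercontractivity.

\begin{theorem}[{\cite[Theorem 9.22]{OD}}]\label{thm:hyper}
Let $s$ be uniform on $\{-1,1\}^p$, and let $F$ be a real polynomial of degree at most $d$. Then $(\E F(s)^2)^{1/2}\le e^d\E|F(s)|$.
\end{theorem}

The Walsh functions are orthonormal for the uniform measure. Hence a random point $s$ whose density is at least $\alpha/2^p$ everywhere satisfies
\begin{equation}\label{eq:hyper}
\E|\ip{w(s)}{y}|\ge\alpha e^{-d}\norm y_2\quad\text{for all }y\in\R^N.
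\end{equation}

\subsection{Connection to marginals}\label{s:marginals}

The \emph{moment vector} of a signed measure on the cube is the integral of $w$. It equals $\bar w(X)=\frac1n\sum_iw(x_i)$ for the data $X$, and $M^{\mathsf T}h$ for weights $h$ on $S$. The subcube $\{x:x(i)=\tau_i\text{ for }i\in I\}$ has indicator
$$
\prod_{i\in I}\frac{1+\tau_ix(i)}2=2^{-|I|}\sum_{J\subset I}\Big(\prod_{i\in J}\tau_i\Big)w_J(x),
$$
an average of signed Walsh functions. So if two moment vectors are within $\delta$ in $\norm{\cdot}_\infty$, the marginals of dimension at most $d$ are within $\delta$ too. Conversely, each $w_J$ is a linear combination of such indicators with $I=J$. Therefore
$$
H=\{h\in\R^m:\ M^{\mathsf T}h=\bar w(X)\}.
$$
From now on we write $A=M^{\mathsf T}/m$.

\section{Empirical processes}

In this section and the next, $S$ may be drawn from a nonuniform density.

\begin{lemma}[Empirical $L^1$ bound]\label{lem:L1}
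Let $s_1,\dots,s_m$ be i.i.d.\ with density at least $\alpha/2^p$, and put $\rho=\alpha/(2e^d)$. If $m\ge16\alpha^{-2}\gamma^{-1}e^{2d}N$, then with probability at least $1-\gamma$,
\begin{equation}\label{eq:L1}
\norm{My}_1\ge m\rho\norm y_2\quad\text{for all }y\in\R^N.
\end{equation}
\end{lemma}

\begin{proof}
Let $L_j(y)=\ip{w(s_j)}{y}$. All maxima below are over $\norm y_2\le1$. They are nonnegative, because the functions being maximized vanish at $y=0$. Put
$$
Z=\max\sum_j\big(\E|L_j|-|L_j|\big).
$$
By \eqref{eq:hyper}, $\E|L_j(y)|\ge2\rho$ for unit vectors $y$, so \eqref{eq:L1} holds whenever $Z\le m\rho$.

Let $(L_j')$ be an independent copy of $(L_j)$, and let $\sigma_j$ be independent uniform signs. Jensen's inequality, symmetry and the triangle inequality give
\begin{align*}
\E Z^2&\le\E\Big(\max\sum_j(|L_j'|-|L_j|)\Big)^2\\
&=\E\Big(\max\sum_j\sigma_j(|L_j'|-|L_j|)\Big)^2
\le4\E\Big(\max\sum_j\sigma_j|L_j|\Big)^2 .
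\end{align*}
For any continuous functions $G$ and $L$, consider the two numbers $\max(G+L)$ and $\max(G-L)$. The larger equals $\max(G+|L|)$, and the smaller is at least $\max(G-|L|)$. Conditioning on everything except $\sigma_j$, we see that replacing $|L_j|$ by $L_j$ cannot decrease the last expectation. Doing this for each $j$ in turn, we get
$$
\E Z^2\le4\E\Big\lVert\sum_j\sigma_jw(s_j)\Big\rVert_2^2=4mN .
$$
By Markov's inequality, $\mathbb P\{Z>m\rho\}\le4N/(m\rho^2)\le\gamma$.
\end{proof}

\begin{proposition}[Success]\label{prop:success}
If $m\ge16\gamma^{-1}e^{2d}N$, then Algorithm~\ref{alg} returns ``Failure'' with probability at most $\gamma$.
\end{proposition}

\begin{proof}
Since $\norm{My}_1\le\sqrt m\norm{My}_2$, the bound \eqref{eq:L1} with $\alpha=1$ implies \eqref{eq:cond}.
\end{proof}

\section{Matching marginals}

\begin{theorem}[Correcting importance weights]\label{thm:match}
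Let $X$ and $S$ be independent i.i.d.\ samples, of sizes $n$ and $m$, from densities $f$ and $g$. Suppose that $g\ge\alpha/2^p$ and $\sum_xf(x)^2/g(x)\le\kappa^2$, and let $0<\delta\le1\le\kappa$. If
$$
\min(n,\,m/\kappa^2)\ge16(\alpha\delta)^{-2}\gamma^{-1}e^{2d}N,
$$
then with probability at least $1-2\gamma$ there is $h\in H$ such that
$$
|mh_j-f(s_j)/g(s_j)|\le\delta\quad\text{for all }j.
$$
\end{theorem}

\begin{proof}
Let $\rho=\alpha/(2e^d)$ and $\varphi_j=f(s_j)/g(s_j)$. The vectors $\bar w(X)$ and $A\varphi=\frac1m\sum_j\varphi_jw(s_j)$ are independent sample means with the same expectation $\sum_xf(x)w(x)$. Since $\norm{w(x)}_2^2=N$ and $\E\varphi_j^2\le\kappa^2$, the difference $R=\bar w(X)-A\varphi$ satisfies
$$
\E\norm R_2^2\le\frac Nn+\frac{\kappa^2N}m\le\gamma(\delta\rho)^2 .
$$
By Markov's inequality and Lemma~\ref{lem:L1}, with probability at least $1-2\gamma$ both $\norm R_2\le\delta\rho$ and \eqref{eq:L1} hold. Then, for every $y\in\R^N$,
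$$
\ip Ry\le\delta\rho\norm y_2\le\frac\delta m\norm{My}_1=\max_{\norm\psi_\infty\le\delta}\ip{A\psi}y .
$$
So no hyperplane strictly separates $R$ from the compact convex set $A([-\delta,\delta]^m)$. Hence $R=A\psi$ with $\norm\psi_\infty\le\delta$, and we take $h=(\varphi+\psi)/m$.
\end{proof}

\begin{remark}
This recovers \cite[Theorem 8.1]{BSV}, with the norm of $f/g$ taken in $L^2(g)$ as in the proof given there. If $f/g\ge\delta$, then $h$ is a density, which gives \cite[Theorem 3.1]{BSV}. The same proof with $g=f$, and with $\bar w(X)$ replaced by its expectation, gives the one-sample version \cite[Theorem 8.2]{BSV}.
\end{remark}

\section{Shrinkage and selection rule}

In this section $S$ is fixed and well conditioned, so $A$ is onto.

\subsection{Centering the weights}

Substitute $h=(\one+z)/m$. The boxes in Steps 4 and 5 become
$$
P=[-a,b]^m\quad\text{and}\quad Q=P+[-\delta,\delta]^m,
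\qquad\text{where } a=1-2\delta,\quad b=\Delta-\delta-1 .
$$
By \eqref{eq:param}, $a,b\ge0$. Also $a+b=\Delta-3\delta$, so $\delta\le\Delta/3$. Put $r=\min(a,b)$.

The condition $h\in H$ becomes $Az=v$, where $v=\bar w(X)-A\one$. With $t=1-\lambda$, Steps 4 and 5 therefore compute
\begin{equation}\label{eq:tz}
\begin{aligned}
t(v)&=\max\{t\in[0,1]:\ tv\in A(P)\},\\
z(v)&=\argmin\{\norm z_2:\ z\in Q,\ Az=t(v)v\},
\end{aligned}
\end{equation}
and $h^*=(\one+z(v))/m$. (At $t=0$ the shrunken space is $\{0\}$ rather than $\ker A$. This affects neither formula, since $0\in P$.)

The $\emptyset$-coordinate of $Az$ is the mean of the entries of $z$, and $v_\emptyset=0$. Thus every solution of $Az=tv$ has mean zero.

\subsection{Sensitivity of the weights}

\begin{lemma}[Sensitivity]\label{lem:sens}
Let $v_1,v_2$ be the vectors associated with two datasets. Suppose that $v_2-v_1=A\xi$ and $\norm\xi_\infty\le\eta$, where $\eta>0$. Then
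$$
\norm{z(v_1)-z(v_2)}_2^2\le\frac{2m\Delta^2\eta}\delta .
$$
\end{lemma}

\begin{proof}
Write $t_i=t(v_i)$ and $z_i=z(v_i)$, and choose $c_i\in P$ with $Ac_i=t_iv_i$. The entries of $c_i$ sum to zero, and each entry $x$ satisfies $(x+a)(b-x)\ge0$. Summing over the entries gives the Bhatia--Davis bound \cite{BD}
\begin{equation}\label{eq:BD}
\norm{c_i}_2^2\le mab .
\end{equation}
If $r=0$, then $c_i=0$, so $z_1=z_2=0$. Assume that $r>0$. Then $t_1,t_2>0$, since $A$ is onto and $P\supset[-r,r]^m$.

The vector $c_1+t_1\xi$ lies in $(1+\eta/r)P$, and $A$ maps it to $t_1v_2$. The maximality of $t_2$ gives $t_1/t_2\le1+\eta/r$. By symmetry $t_1/t_2\ge(1+\eta/r)^{-1}\ge1-\eta/r$. Hence
\begin{equation}\label{eq:ratio}
|1-t_1/t_2|\le\eta/r .
\end{equation}

Define the test point $z'$ by
$$
\theta=\frac{\eta\Delta}{r\delta},\qquad
q=c_2+\frac{(1-t_1/t_2)c_2+t_1\xi}\theta,\qquad
z'=\frac{z_1+\theta q}{1+\theta}.
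$$
By \eqref{eq:ratio}, we have, entry by entry,
$$
|q-c_2|\le\frac\delta\Delta\,(|c_2|+r)\le\frac\delta\Delta\,(a+b)\le\delta .
$$
Thus $q\in Q$, and so $z'\in Q$. The first of these inequalities, together with \eqref{eq:BD}, $r\le\sqrt{ab}$ and $\delta\le\Delta/3$, also gives $\norm q_2\le2\sqrt{mab}$. Moreover,
$$
A(z_1+\theta q)=t_1v_1+\theta t_2v_2+(t_2-t_1)v_2+t_1(v_2-v_1)=(1+\theta)t_2v_2 .
$$
So $z'$ belongs to the convex set on which $z_2$ minimizes the norm, and therefore $\ip{z_2}{z'-z_2}\ge0$. Multiplying by $1+\theta$ and rearranging, we obtain
$$
\ip{z_2}{z_2-z_1}\le\theta\ip{z_2}{q-z_2}\le\frac\theta4\norm q_2^2\le\theta mab\le\frac{m\Delta^2\eta}\delta .
$$
The second step is $\norm{z_2-q/2}_2^2\ge0$, and the last uses $ab/r=\max(a,b)\le\Delta$. Exchanging the indices gives the same bound for $\ip{z_1}{z_1-z_2}$. Add the two bounds.
\end{proof}

\section{Privacy and accuracy of the algorithm}

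\subsection{Privacy guarantee}

\begin{theorem}[Privacy]\label{thm:privacy}
Algorithm~\ref{alg} is $\varepsilon$-differentially private provided that
\begin{equation}\label{eq:k}
k\le\frac{\varepsilon\,\delta^{3/2}\sqrt n}{2\sqrt2\,\Delta\,e^{d/2}N^{1/4}m^{3/4}} .
\end{equation}
\end{theorem}

\begin{proof}
Neither $S$ nor the test in Step 2 depends on the data, so we may fix a well conditioned $S$. Let $X_1,X_2$ be adjacent datasets with at least $n$ records each. Their moment vectors are averages of vectors of length $\sqrt N$, so
$$
\norm{v_2-v_1}_2=\norm{\bar w(X_2)-\bar w(X_1)}_2\le2\sqrt N/n .
$$
By \eqref{eq:cond}, all $N$ singular values of $A$ are at least $1/(2e^d\sqrt m)$. The shortest solution of $A\xi=v_2-v_1$ thus satisfies
$$
\norm\xi_\infty\le\norm\xi_2\le\eta:=4e^d\sqrt{mN}/n .
$$
Let $h^*_1,h^*_2$ be the weights computed from $X_1,X_2$. All their entries are at least $\delta/m$. By Lemma~\ref{lem:sens} and \eqref{eq:k}, we have, entry by entry,
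$$
\frac{h_1^*}{h_2^*}\le1+\frac{\norm{z(v_1)-z(v_2)}_2}\delta
\le1+\frac{\Delta\sqrt{2m\eta}}{\delta^{3/2}}\le1+\frac\varepsilon k .
$$
The probabilities of drawing any given $k$-tuple of indices therefore have ratio at most $(1+\varepsilon/k)^k\le e^\varepsilon$. The output is a function of this tuple.
\end{proof}

\subsection{Accuracy guarantee}

\begin{theorem}[Accuracy]\label{thm:accuracy}
Let $X$ be an i.i.d.\ sample from a density $f\le\Delta/2^p$. Suppose that
$$
\min(n,\,m/\Delta)\ge16\delta^{-2}\gamma^{-1}e^{2d}N
\qquad\text{and}\qquad
k\ge2\delta^{-2}\log(2N/\gamma).
$$
Then with probability at least $1-4\gamma$, Algorithm~\ref{alg} does not fail and its output is $4\delta$-accurate.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:success}, and Theorem~\ref{thm:match} with $g=2^{-p}$, $\alpha=1$ and $\kappa^2=\Delta$. With probability at least $1-3\gamma$, the space $S$ is well conditioned and some $h\in H$ has all entries in $[-\delta/m,(\Delta+\delta)/m]$. Fix such $X$, $S$ and $h$. The vector $\zeta=mh-\one$ satisfies
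$$
A\zeta=v,\qquad\zeta\in[-a-3\delta,\ b+3\delta]^m .
$$
Hence $\frac r{r+3\delta}\zeta\in P$, and \eqref{eq:tz} shows that $t=t(v)$ satisfies $1-t\le3\delta/(r+3\delta)$.

As $\zeta$ has mean zero, its positive and negative parts have the same sum. This sum is at most $m\min(a+3\delta,b+3\delta)=m(r+3\delta)$. Now $X$ has the same moment vector as $(\one+\zeta)/m$, and $h^*$ has the same moment vector as $(\one+t\zeta)/m$. So for a subcube $C$ with at most $d$ fixed coordinates, the marginals of $X$ and $h^*$ differ by
$$
\frac{1-t}m\Big|\sum_{j:\,s_j\in C}\zeta_j\Big|\le(1-t)(r+3\delta)\le3\delta .
$$

It remains to compare $Y$ with $h^*$. By Hoeffding's inequality \cite{Hoe}, an average of $k$ independent $[-1,1]$-valued variables deviates from its expectation by more than $\delta$ with probability at most $2e^{-k\delta^2/2}\le\gamma/N$. A union bound over the $N$ coordinates gives $\norm{\bar w(Y)-M^{\mathsf T}h^*}_\infty\le\delta$ with probability at least $1-\gamma$. By Section~\ref{s:marginals}, the marginals of $Y$ are then within $\delta$ of those of $h^*$, and so within $4\delta$ of those of $X$.
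\end{proof}

When $m\asymp e^{2d}N$, we have $e^{d/2}N^{1/4}m^{3/4}\asymp m$ in \eqref{eq:k}. This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Comparison with the original bounds]\label{rem:compare}
Proposition~\ref{prop:success} has $\gamma^{-1}$ where \cite[Proposition 9.3]{BSV} has $\gamma^{-2}$. Theorem~\ref{thm:privacy} allows $k$ to be larger than in \cite[Theorem 12.2]{BSV} by the factor $2\sqrt\Delta$. Compared with \cite[Theorem 12.4]{BSV}, Theorem~\ref{thm:accuracy} has the same condition on $n$, has $\Delta$ in place of $\Delta^2$ in the condition on $m$, and halves the lower bound on $k$. That theorem also assumes $m\le2^{p/4}$ and allows an extra failure probability $2^{-p/2}$, in order to exclude repeated points in $S$. With one weight for each occurrence, neither is needed.
\end{remark}

\end{document}
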